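\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{openProblem}{Open Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Pj}{\mathsf{P}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{Regularized Loss Minimization in Quantum Time $\tO(d(n+\sqrt{\kappa}))$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accelerated Prox-SDCA method of Shalev-Shwartz and Zhang trains a $d$-dimensional linear predictor on $n$ examples in time $\tO(d(n+\sqrt{n\kappa}))$, where $\kappa$ is the condition number. They asked whether $\tO(d(n+\sqrt{\kappa}))$ is possible. We attain this runtime on a quantum computer with quantum-readable memory, for all $n$, $d$ and $\kappa$, all smooth convex losses and all strongly convex regularizers. The input, the output and the access to the losses are classical, and the dependence on the accuracy is logarithmic. Faster algorithms for SVM, logistic regression and Lasso follow.
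\end{abstract}

\section{Introduction}

Training a linear predictor usually means solving
\begin{equation}\label{eq:P}
\min_{w\in\R^d}P(w),\qquad P(w)=\frac1n\sum_{i=1}^n\phi_i(X_i^\top w)+\lambda g(w).
\end{equation}
Here $X_i\in\R^{d\times k}$ are the instances, the losses $\phi_i:\R^k\to\R$ are convex and $(1/\gamma)$-smooth, the regularizer $g$ is $1$-strongly convex, and $\lambda>0$. In regression and binary classification $k=1$. We write $w^*$ for the minimizer and call $w$ $\epsilon$-accurate if $P(w)\le P(w^*)+\epsilon$. The condition number is
\[
\kappa=\max\Big\{1,\ \frac{1}{\lambda\gamma n}\sum_{i=1}^n\|X_i\|_F^2\Big\},
\]
so that $\kappa=\max\{1,\frac1{\lambda\gamma}\}$ for instances of unit norm.

The main theorem of Shalev-Shwartz and Zhang \cite{SZ} solves \eqref{eq:P} in time $\tO(d(n+\sqrt{n\kappa}))$. Their first open problem asks for the runtime
\begin{equation}\label{eq:goal}
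\tO\big(d\,(n+\sqrt\kappa)\big).
\end{equation}
This is the cost of reading the data plus the cost of running accelerated gradient descent on a single example. Our main result, Theorem~\ref{thm:main}, is a quantum algorithm with runtime \eqref{eq:goal}. It saves a factor of $\sqrt n$ in the term that depends on the conditioning, and it extends the range of nearly linear time from $\kappa\le n$ to $\kappa\le n^2$. No relation between $n$ and $d$ is needed. For scalar losses and separable regularizers the bound improves to $\tO(nd+\min\{n,d\}\sqrt\kappa)$.

The algorithm uses one quantum operation, which estimates the inner product of two vectors held in classical memory. That memory must be readable in superposition. We do not settle whether a classical algorithm can achieve \eqref{eq:goal}.

The table compares runtimes, up to logarithmic factors, for instances of unit norm. For Lasso the solution is assumed to have bounded Euclidean norm.
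\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l}\hline
Problem & Algorithm & Runtime\\\hline
Smooth losses & Accelerated Prox-SDCA \cite{SZ}, Katyusha \cite{AZ} & $d(n+\sqrt{n\kappa})$\\
(e.g.\ logistic) & Q-Katyusha \cite{ZZFWL} (quantum) & $d\big(n+\sqrt d+\sqrt\kappa\,((nd)^{1/3}+n^{-2/3}d^{5/6})\big)$\\
 & \textbf{This paper} (quantum) & $d(n+\sqrt\kappa)$\\\hline
SVM & Accelerated Prox-SDCA & $nd+d\sqrt{n/(\lambda\epsilon)}$\\
 & \textbf{This paper} (quantum) & $nd+\min\{n,d\}/\sqrt{\lambda\epsilon}$\\\hline
Lasso & Accelerated Prox-SDCA & $nd+d\sqrt{n/\epsilon}$\\
 & \textbf{This paper} (quantum) & $nd+\min\{n,d\}/\sqrt{\epsilon}$\\\hline
\end{tabular}
\end{center}

\paragraph{Technical contribution:}
We perform $\tO(\sqrt\kappa)$ steps, and can afford $\tO(d)$ amortized time per step and per example. There are two obstacles.

First, a matrix-vector product computed in time $\tO(d)$ is very inaccurate. We arrange the steps in a binary tree, and on an interval of $2^j$ steps we use products that are $2^j$ times more accurate. With amplitude estimation, every level of the tree then costs the same. A step size that decreases slowly with the level produces a negative term at every time scale, and these terms absorb the errors.

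Second, a primal-dual method has $n$ dual variables, too many to update at each step when $n\gg d$. We replace each loss by a linear model and refresh it only when the prediction has moved far enough. Stale models could cause oscillations, and hence many refreshes. We therefore penalize the movement of the predictions. The penalty pays for the refreshes, and it can be compressed to $\tO(d)$ dual variables. It grows only linearly, so after the losses are smoothed its bias is covered by the gap between the losses and their models at $w^*$.

\paragraph{Additional related work:}
Later methods removed logarithmic factors from the bound of \cite{SZ} and extended it to general finite sums \cite{LLX,LZ,AZ}. With only gradient and proximal oracles for the summands, the term $\sqrt{n\kappa}$ is necessary in high dimension \cite{WS}, and a quantum analogue is reported in \cite[Section 10.31.1]{Senge}. These lower bounds do not apply to us, because we read the instances. Agarwal et al.\ \cite{AKKLNS} replace $\sqrt{n\kappa}$ by $\sqrt{d\kappa}$ for least squares, and for losses with $1/M\le\phi_i''\le M$ at a cost polynomial in $M$. Interior point methods \cite{LSZ,LPTWY} depend logarithmically on $\kappa$ and are preferable when $\kappa$ is very large. They take matrix multiplication time and $\tO(nd+d^6\sqrt n)$ time, respectively.

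The closest quantum result is that of Zhang et al.\ \cite{ZZFWL}. They count gradient queries, which the table charges at $d$ operations each. For the squared loss one can combine quantum linear system solvers with tomography and iterative refinement \cite{CGJ,HMANT}, an approach that relies on linear optimality conditions. Other quantum algorithms are sublinear in $n$ or $d$ but polynomial in $1/\epsilon$ \cite{LCW,CW,LJ}. Quantum estimation has also been applied to zero-sum games \cite{Nash}.

Several of our tools are borrowed. The basic step is that of mirror-prox and optimistic mirror descent \cite{Nem,RS}, and acceleration comes from taking gradients at the running average \cite{Cut}. Estimates on nested time scales appear in \cite{ZXG,CJJS}. Lazy updates triggered by heavy hitters come from robust interior point methods \cite{CLS,BLSS}, and a tree of Johnson--Lindenstrauss sketches is used, for example, in \cite{JKZ}. Our smoothing is the log-Laplace transform behind the entropic barrier \cite{BE}. Our compression combines subsampling with hashing, as in \cite{ClW}, and its analysis uses expansion, as in \cite{BGIKS}.

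\section{Preliminaries}

The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. Smoothness and strong convexity refer to it, and $f^*$ is the convex conjugate of $f$. The regularizer is closed and may take the value $+\infty$. From now on $\tO$ hides factors polynomial in $k$ and in $\log(2nd\kappa)$. We use the \textbf{Huber function} and the \textbf{truncated squared norm},
\[
H(x)=\min_{x'\in\R}\big\{|x'|+\tfrac12(x-x')^2\big\}=\max_{|\pi|\le1}\big\{\pi x-\tfrac12\pi^2\big\},\qquad Q(v)=\sum_i\min\{v_i^2,1\}.
\]

It is convenient to \textbf{normalize} the problem. Let $A_i=X_i/\sqrt{\lambda\gamma n}$ and $f_i(s)=\phi_i(\sqrt{\lambda\gamma n}\,s)/(\lambda n)$. Then
\[
F(w):=P(w)/\lambda=\sum_{i=1}^nf_i(A_i^\top w)+g(w),\qquad f_i\text{ is $1$-smooth},\qquad\sum_i\|A_i\|_F^2\le\kappa .
\]

Our \textbf{cost model} counts operations on real numbers, as in \cite{SZ}. Values and gradients of $\phi_i$ cost $\tO(1)$. When $k>1$ we assume the same for the proximal map of $\phi_i$. Values and proximal maps of $g$ cost $\tO(d)$. All these calls are classical. In addition, a quantum circuit may apply the map $|j\rangle|0\rangle\mapsto|j\rangle|x_j\rangle$ at polylogarithmic cost, where $x_j$ is the content of memory cell $j$. This is the usual QRAM assumption. The following standard fact (see \cite{KLLP}) is our only use of it.

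\begin{lemma}\label{lem:ae}
A matrix $C\in\R^{m\times d}$ can be preprocessed in time $O(md)$ so that the following holds. Given a vector $v$ and an integer $r\ge1$, with probability $1-\delta$ we can compute $Cv$, or $C^\top v$, up to an error of norm $\|C\|_F\|v\|/r$, in time $(m+d)\,r\cdot\mathrm{polylog}(mdr/\delta)$.
\end{lemma}
\begin{proof}
Store a binary tree of partial sums of squares for $v$ and for each row and column $c$ of $C$. The states with amplitudes $c/\|c\|$ and $v/\|v\|$ can then be prepared in polylogarithmic time \cite{KP}. The Hadamard test accepts with probability $\frac12+\frac{c^\top v}{2\|c\|\|v\|}$. With $O(r)$ uses of the test, amplitude estimation finds this number to within $1/(2r)$ with probability at least $8/\pi^2$ \cite[Theorem 12]{BHMT}. Taking medians gives every coordinate $c^\top v$ of the product to within $\|c\|\|v\|/r$.
\end{proof}

\section{Main Results}

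Section~\ref{sec:tree} describes an online method that tolerates inexact products. Section~\ref{sec:lazy} uses it to minimize $F$, and Section~\ref{sec:sep} treats separable regularizers. The main theorem is proved in Section~\ref{sec:proof}. The proofs of its ingredients are in the appendix.

\subsection{An Online Method with Inexact Products}\label{sec:tree}

Let $T=2^{L-1}$. A \emph{node} of height $j$ is an interval $\{p+1,\dots,p+2^j\}\subseteq\{1,\dots,T\}$ with $p$ divisible by $2^j$. The nodes form a binary tree with $L$ levels. The letters $I,J,\nu$ always denote nodes, and $I_1,I_2$ are the first and second halves of $I$.

The method is given $w_0,q_0\in\R^d$ and $\eta>0$. At step $t$ it outputs $w_t$ and then receives $q_t\in\R^d$. At the start of each node $\nu$ it also receives a \emph{penalty}. This consists of a matrix $C_\nu\in\R^{m_\nu\times d}$, a point $c_\nu\in\R^d$, and a box $\cK_\nu\subset\R^{m_\nu}$ centered at the origin. The penalty is empty if $m_\nu=0$, and we require this at the root. All these inputs may depend on the past. Define
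\[
\|x\|_\nu=\max_{\pi\in\cK_\nu}\pi^\top x,\qquad H_\nu(x)=\min_{x'}\big\{\|x'\|_\nu+\tfrac12\|x-x'\|^2\big\}.
\]

The method works with vectors $z=(w,(\pi_\nu)_\nu)$, where $\pi_\nu\in\R^{m_\nu}$. We identify $q\in\R^d$ with $(q,0)$. Let $S_\nu z$ have $w$-part $C_\nu^\top\pi_\nu$ and $\pi_\nu$-part $-C_\nu w$, and let $b_\nu$ have $\pi_\nu$-part $C_\nu c_\nu$. All their other parts are zero. Put
\[
S^I=\sum_{\nu\supseteq I}S_\nu,\qquad b^I=\sum_{\nu\supseteq I}b_\nu,
\]
and write $S^t,b^t$ when $I=\{t\}$. Let $\Pj_I$ be the projection onto $w$ and the parts $\pi_\nu$ with $\nu\supseteq I$. Let $h_t(z)=g(w)$ if $\pi_\nu\in\cK_\nu$ for all $\nu\ni t$, and $h_t(z)=\infty$ otherwise. Finally, $\Est_I(x)$ denotes an estimate of $S^Ix$, which we call \emph{accurate} if
\begin{equation}\label{eq:est}
\|\Est_I(x)-S^Ix\|\le\frac{\alpha}{\eta|I|}\,\|x\|,\qquad\text{where }\alpha=\frac1{5000L}.
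\end{equation}
The method is given in Figure~\ref{fig:tree}.

\begin{figure}[htbp]
\centering
\fbox{\begin{minipage}{0.93\linewidth}
\begin{center}\textbf{Procedure Tree$(I,z_I,o)$}\end{center}
\textbf{First call:} Tree$(\{1,\dots,T\},(w_0,0),0)$. \quad\textbf{Step sizes:} $\eta_j=(2-j/L)\,\eta$.
\begin{enumerate}
\item Receive the penalty of $I$ and compute $o_I=o+S_Iz_I+b_I$ exactly.
\item If $I=\{t\}$, let
\begin{align*}
z_t&=\argmin_z\big\{h_t(z)+\ip{o_I+q_{t-1}}{z}+\tfrac1{4\eta}\|z-z_I\|^2\big\},\\
\xi_t&=\tfrac1{2\eta}(z_I-z_t)-o_I-q_{t-1}\ \in\ \partial h_t(z_t).
\end{align*}
Output the $w$-part $w_t$ of $z_t$, and receive $q_t$.
\item If $I$ has height $j\ge1$, call Tree$(I_1,z_I,o_I)$ and let
\[
\hat G_I=\Pj_I\sum_{t\in I_1}\big(q_t+\xi_t+(S^t-S^I)z_t\big)+|I_1|\,o_I+\Est_I\Big(\Pj_I\sum_{t\in I_1}(z_t-z_I)\Big).
\]
Then call Tree$\big(I_2,\ z_I-\eta_j\hat G_I,\ o_I+\Est_I(-\eta_j\hat G_I)\big)$.
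\end{enumerate}
\end{minipage}}
\caption{The online method.}\label{fig:tree}
\end{figure}

\begin{theorem}\label{thm:tree}
Suppose that $\eta L\|C_\nu\|_F\le1/4$ for every $\nu$. If all estimates are accurate, then for every $w$ in the domain of $g$,
\begin{multline*}
\eta\sum_{t=1}^T\big[q_t^\top(w_t-w)+g(w_t)-g(w)\big]+\frac1{32L}\sum_\nu\sum_{J\subseteq\nu}H_\nu\Big(\eta C_\nu\sum_{t\in J}(w_t-c_\nu)\Big)\\
\le\frac12\|w-w_0\|^2+2\eta^2\sum_{t=1}^T\|q_t-q_{t-1}\|^2+\eta\sum_\nu|\nu|\,\|C_\nu(w-c_\nu)\|_\nu .
\end{multline*}
If $m_\nu\le m$ for all $\nu$, then all estimates can be made accurate with probability $0.99$ in total time $\big((d+m)T+d\sum_\nu m_\nu\big)\cdot\mathrm{polylog}(dmT)$.
\end{theorem}

The second sum on the left measures the movement of the iterates at every time scale. The last sum on the right is the bias caused by the penalties.

\subsection{Lazy Linear Models}\label{sec:lazy}

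We need two more ingredients. The first smooths a loss so that it has good linear models. Such a model is accurate in a small box, and outside the box the loss rises above it at least linearly.

\begin{lemma}\label{lem:smooth}
Let $f:\R^k\to\R$ be convex and $1$-smooth. Let $s_0\in\R^k$, $\mu>0$, $\theta\in(0,1]$, $\sigma\in(0,\frac14]$ and $\zeta=\sigma^2\mu$. There is a convex $2$-smooth function $\psi$ with
\[
0\le\psi(s)-f(s)-\tfrac\theta2\|s-s_0\|^2\le\tfrac12k\mu\log(2/\theta)\qquad\text{for all }s,
\]
and with the following property. Given $\bar s$, with probability $1-\delta$ and in time $\mathrm{poly}(k,1/\sigma,\log\frac2{\theta\delta})$, we can compute $N\in\R^{k\times k}$ and the gradient $y$ of an affine function $\ell\le\psi$ such that
\begin{enumerate}
\item[(a)] $\psi(s)-\ell(s)\le3\zeta$ whenever $\|N(s-\bar s)\|_\infty\le1$;
\item[(b)] $\zeta\|N(s-\bar s)\|_1\le8k\sigma\,(\psi(s)-\ell(s)+\mu)$ for all $s$;
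\item[(c)] $\|N\|^2\le8k/\zeta$.
\end{enumerate}
\end{lemma}

The second ingredient compresses a penalty to about $d$ rows. Property (iii) holds for all $x$ simultaneously, so it can be applied to iterates that depend on the sketch.

\begin{lemma}\label{lem:sketch}
For every $\bar m\ge1$ and $\delta\in(0,\frac12]$ there is $K=K(\bar m,\delta)=O(\log^4(\bar m/\delta))$, $K\ge1$, with the following property. Given $M\in\R^{m\times d}$ with $m\le\bar m$, we can draw in expected time $O(Kmd)$ a matrix $\tilde M$ with at most $K\min\{m,d\}$ rows $\tilde M_b$, and weights $\omega_b>0$, such that
\begin{enumerate}
\item[(i)] $\sum_b\omega_b\|\tilde M_b\|^2\le K\|M\|_F^2$;
\item[(ii)] $\E\sum_b\omega_b|(\tilde Mx)_b|\le K\|Mx\|_1$ for each fixed $x$;
\item[(iii)] with probability $1-\delta$, all $x\in\R^d$ satisfy $Q(Mx)\le1+\sum_b\omega_bH((\tilde Mx)_b)$.
\end{enumerate}
\end{lemma}

Figure~\ref{fig:halve} combines these tools into a procedure that halves a bound $\Delta$ on the sub-optimality. Its parameters are
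\begin{gather*}
T=2^{L-1},\quad\Lambda=2L^2,\quad\rho=22400L,\quad K=K\big(nk,\tfrac1{100T}\big),\quad\Gamma=\Lambda\sqrt{8k\rho K\kappa},\quad\eta=\frac{99}T,\\
\theta=\frac1{100\kappa},\quad\sigma=\frac1{18kK\rho\Lambda L},\quad\mu=\frac{\Delta}{2000(nk\log(200\kappa)+LT)},\quad\zeta=\sigma^2\mu,\quad\beta=\sqrt{\rho\zeta},
\end{gather*}
where $L$ is the least positive integer for which $T\ge400L\Gamma$. Thus $T=\tO(\sqrt\kappa)$, $1/\sigma=\tO(1)$ and $\Delta/\zeta=\tO(n+\sqrt\kappa)$.

\begin{figure}[htbp]
\centering
\fbox{\begin{minipage}{0.93\linewidth}
\begin{center}\textbf{Procedure Halve$(w_0,\Delta)$}\end{center}
\textbf{Assumption:} $F(w_0)-F(w^*)\le\Delta$.

\smallskip
\textbf{Define} $\psi_i$ by Lemma~\ref{lem:smooth} with $f=f_i$ and $s_0=A_i^\top w_0$. Let
\[
a_t=1+\eta t,\qquad u_t=\frac1{a_t}\Big(w_0+\eta\sum_{\tau=1}^tw_\tau\Big).
\]
To \emph{refresh} example $i$ at time $t$, set $\tau_i=t$ and $\bar s_i=A_i^\top u_t$, and compute $y_i,N_i$ at $\bar s_i$ by Lemma~\ref{lem:smooth}.

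\smallskip
\textbf{Initialize:} refresh all examples at time $0$ and let $q_0=\sum_iA_iy_i$.

\smallskip
\textbf{Run Tree}, supplying its inputs as follows.

\smallskip
\emph{At the start of a node $\nu=\{p+1,\dots,p+|\nu|\}$:}
\begin{enumerate}
\item Let $B_\nu$ be the set of examples assigned to $\nu$. Stack the matrices $\Lambda N_iA_i^\top$, $i\in B_\nu$, into $M_\nu$. Neither $B_\nu$ nor $M_\nu$ changes afterwards.
\item Draw $(\tilde M,\omega)$ for $M_\nu$ by Lemma~\ref{lem:sketch}. Supply the penalty (empty if $B_\nu=\emptyset$)
\[
C_\nu=\beta\,\mathrm{diag}(\sqrt\omega)\tilde M,\qquad c_\nu=u_p,\qquad\cK_\nu=\{\pi:|\pi_b|\le\beta\sqrt{\omega_b}\text{ for all }b\}.
\]
\end{enumerate}
\emph{When Tree outputs $w_t$:}
\begin{enumerate}
\setcounter{enumi}{2}
\item If $t=1$, refresh all examples.
\item For all nodes $J\subseteq\nu$ such that $J$ ends at $t$, search for the coordinates of
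\[
x_{\nu,J}=\eta M_\nu\sum_{\tau\in J}(w_\tau-c_\nu)
\]
of absolute value at least $1$. Refresh the corresponding examples if they are still assigned to $\nu$.
\item If $t<T$, assign each example that was just refreshed, or whose node ends at $t$, to the longest node that starts at $t+1$ and has length at most $t-\tau_i+1$.
\item Supply $q_t=\sum_iA_iy_i$.
\end{enumerate}
\textbf{Output:} $u_T$.
\end{minipage}}
\caption{One phase of the algorithm. The search in step 4 does not compute $x_{\nu,J}$; see Section~\ref{sec:proof}.}\label{fig:halve}
\end{figure}

\begin{theorem}\label{thm:main}
Consider problem \eqref{eq:P} in the cost model above.
\begin{itemize}
\item \emph{One phase:} with probability at least $3/4$, Procedure Halve stops within time $\tO(d(n+\sqrt\kappa))$ and its output satisfies $F(u_T)-F(w^*)\le\Delta/2$.
\item \emph{Total runtime:} let $w_0$ and $\Delta_0\ge P(w_0)-P(w^*)$ be given, let $0<\epsilon<\Delta_0$, and put $Z=\lceil\log_2(\Delta_0/\epsilon)\rceil$. For every $\delta\in(0,1)$, an $\epsilon$-accurate solution can be computed with probability $1-\delta$ in time
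\[
\tO\big(d\,(n+\sqrt\kappa)\big)\cdot Z\log(2Z/\delta).
\]
\end{itemize}
\end{theorem}

\subsection{Separable Regularizers}\label{sec:sep}

When $g$ is separable the dual problem has the same form as the primal, with $n$ and $d$ exchanged.

\begin{corollary}\label{cor:sep}
Let $k=1$ and $g(w)=\sum_jg_j(w_j)$. Suppose also that values and derivatives of $g_j^*$, and values and proximal maps of $\phi_i^*$, cost $\tO(1)$. Then the total runtime in Theorem~\ref{thm:main} holds with $nd+\min\{n,d\}\sqrt\kappa$ in place of $d(n+\sqrt\kappa)$.
\end{corollary}
\begin{proof}
Assume $n<d$, and let $A$ have columns $A_i$. The dual problem is to minimize
\[
\hat F(y)=\sum_{j=1}^dg_j^*(-(Ay)_j)+\sum_{i=1}^nf_i^*(y_i).
\]
It has $d$ losses that are $1$-smooth, a $1$-strongly convex regularizer on $\R^n$, and the same $\kappa$. One phase on it costs $\tO(n(d+\sqrt\kappa))$. Its minimizer satisfies $y_i^*=f_i'(A_i^\top w^*)$ and $w^*=\nabla g^*(-Ay^*)$.

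Given $y$, let $w=\nabla g^*(-Ay)$ and $x=A^\top(w-w^*)$, so that $\|x\|\le\kappa\|y-y^*\|$. Since $-Ay\in\partial g(w)$ and the $f_i$ are smooth,
\[
F(w)-F(w^*)\le(y^*-y)^\top x+\tfrac12\|x\|^2\le3\kappa^2\big(\hat F(y)-\hat F(y^*)\big).
\]
By symmetry, the starting point $y_i=f_i'(A_i^\top w_0)$ has dual sub-optimality at most $3\kappa^2(F(w_0)-F(w^*))$. The two conversions add $O(\log(2\kappa))$ phases.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Four things can fail: an estimate of a product, the computation in Lemma~\ref{lem:smooth}, property (iii) of a sketch, and a search. We first analyze the \emph{ideal run}. In it, each call of the first three kinds is drawn conditionally on its success, and every search returns the correct answer. The conditioning at most doubles the bound in Lemma~\ref{lem:sketch}(ii).

Theorem~\ref{thm:tree} applies to the ideal run. Indeed, no example is assigned to the root, and Lemmas \ref{lem:sketch}(i) and \ref{lem:smooth}(c) give
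\[
\|C_\nu\|_F^2\le\beta^2K\Lambda^2\cdot\frac{8k}\zeta\cdot\kappa=\Gamma^2,\qquad\eta L\Gamma\le\frac14 .
\]
Since $\Gamma^2\ge\kappa$, we also have $2\eta^2\kappa\le1/8$.

Let $\ell_{i,t}$ be the affine model of example $i$ after step $t$, and $y_{i,t}$ its gradient. Define
\begin{gather*}
\bar\psi(w)=\sum_i\psi_i(A_i^\top w),\qquad\ell_t(w)=\sum_i\ell_{i,t}(A_i^\top w),\qquad\Psi=\bar\psi+g,\\
\cM_t=\bar\psi(w^*)-\ell_t(w^*),\qquad\cQ=\sum_\nu\sum_{J\subseteq\nu}Q(x_{\nu,J}),\qquad\cB=\eta\sum_\nu|\nu|\,\|C_\nu(w^*-c_\nu)\|_\nu .
\end{gather*}
The gradient of $\ell_t$ is $q_t$. Each refresh in step 4 is caused by a coordinate that contributes $1$ to $\cQ$. Hence there are at most $n+\cQ$ refreshes at times $t\ge1$.

We begin by showing that the models stay valid.

\begin{lemma}\label{lem:valid}
Between two of its refreshes, an example is assigned to at most $2L$ nodes. After every step $t\ge0$ we have $\|N_i(A_i^\top u_t-\bar s_i)\|_\infty\le1$ for all $i$.
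\end{lemma}
\begin{proof}
The nodes to which $i$ is assigned after time $\tau_i$ are consecutive, and their lengths do not decrease. After one node of length $2^j$, the length restriction in step 5 allows $2^{j+1}$. Of two consecutive multiples of $2^j$, one is a multiple of $2^{j+1}$. So each length is used at most twice.

The second claim is trivial if $\tau_i=t$. Otherwise, let $\nu=\{p+1,\dots\}$ be one of these nodes with $p<t$, and let $t'=\min\{t,p+|\nu|\}$. Then
\[
u_{t'}-u_p=\frac\eta{a_{t'}}\sum_{\tau=p+1}^{t'}(w_\tau-c_\nu).
\]
The range of this sum splits into at most $L$ nodes $J\subseteq\nu$, and none of them caused a refresh of $i$. As $a_{t'}\ge1$, we get $\|N_iA_i^\top(u_{t'}-u_p)\|_\infty\le L/\Lambda$. Summing over at most $2L$ nodes $\nu$ proves the claim.
\end{proof}

The next lemma shows that each refresh costs $O(\zeta)$ in the objective.

\begin{lemma}\label{lem:lag}
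$\displaystyle\eta\sum_{t=1}^T\big[\ell_t(w_t)+g(w_t)\big]\ge100\Psi(u_T)-\Psi(w_0)+2\eta^2\sum_{t=1}^T\|q_t-q_{t-1}\|^2-\zeta(900n+600\cQ).$
\end{lemma}
\begin{proof}
We have $a_T=100$, so convexity gives $\eta\sum_tg(w_t)\ge100g(u_T)-g(w_0)$. As $\ell_t$ is affine, $\eta\ell_t(w_t)=a_t\ell_t(u_t)-a_{t-1}\ell_t(u_{t-1})$. Therefore
\[
\eta\sum_t\ell_t(w_t)=100\,\ell_T(u_T)-\ell_0(w_0)+\sum_ta_{t-1}(\ell_{t-1}-\ell_t)(u_{t-1}).
\]
Here $\ell_0(w_0)\le\bar\psi(w_0)$, and $\ell_T(u_T)\ge\bar\psi(u_T)-3n\zeta$ by Lemmas \ref{lem:valid} and \ref{lem:smooth}(a).

Only the examples refreshed at time $t$ contribute to $\ell_{t-1}-\ell_t$. For such an example, let $e$ and $e'$ be the values of $\psi_i-\ell_{i,t-1}$ and $\psi_i-\ell_{i,t}$ at $A_i^\top u_{t-1}$. Then $e\le3\zeta$. Both functions are nonnegative and $2$-smooth, so their gradients at this point have squared norms at most $4e$ and $4e'$. Hence $\|y_{i,t}-y_{i,t-1}\|^2\le8(e+e')$, and the example contributes
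\[
e'-e\ge\tfrac18\|y_{i,t}-y_{i,t-1}\|^2-6\zeta .
\]
To finish, use $1\le a_{t-1}\le100$, the bound $n+\cQ$ on the number of refreshes, and
\[
2\eta^2\|q_t-q_{t-1}\|^2\le2\eta^2\kappa\sum_i\|y_{i,t}-y_{i,t-1}\|^2\le\frac18\sum_i\|y_{i,t}-y_{i,t-1}\|^2.\qedhere
\]
\end{proof}

We now bound the bias. This is the reason for the length restriction in step 5: a model enters a long node only after it has been in use for at least as long.

\begin{lemma}\label{lem:bias}
$\E\,\cB\le\E\big[\eta\sum_{t=1}^T\cM_t\big]+99n\mu<\infty$.
\end{lemma}
\begin{proof}
Let $e_{i,t}=(\psi_i-\ell_{i,t})(A_i^\top w^*)\ge0$, so that $\cM_t=\sum_ie_{i,t}$. Fix a node $\nu=\{p+1,\dots\}$. For $i\in B_\nu$, Lemma~\ref{lem:smooth}(b) and Lemma~\ref{lem:valid} at time $p$ give
\[
\zeta\|N_iA_i^\top(w^*-c_\nu)\|_1\le8k\sigma(e_{i,p}+\mu)+k\zeta\le9k\sigma(e_{i,p}+\mu).
\]
Both $M_\nu$ and $c_\nu$ are fixed before the sketch is drawn, and $\|C_\nu x\|_\nu=\beta^2\sum_b\omega_b|(\tilde Mx)_b|$. By Lemma~\ref{lem:sketch}(ii), the conditional expectation of $\|C_\nu(w^*-c_\nu)\|_\nu$ given the past is at most
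\[
2K\rho\Lambda\cdot9k\sigma\sum_{i\in B_\nu}(e_{i,p}+\mu)=\frac1L\sum_{i\in B_\nu}(e_{i,p}+\mu).
\]
If $B_\nu\ne\emptyset$, each of its examples was last refreshed at a time between $1$ and $p-|\nu|+1$. So $e_{i,t}=e_{i,p}$ for $p-|\nu|<t\le p$, and
\[
|\nu|\sum_{i\in B_\nu}(e_{i,p}+\mu)\le\sum_{t=p-|\nu|+1}^p(\cM_t+n\mu).
\]
For nodes of equal height these ranges of $t$ are disjoint. Summing over the $L$ heights and using $\eta T=99$ gives the inequality.

For finiteness, note that $\|C_\nu\|\le\Gamma$, that \eqref{eq:est} holds, that proximal maps are nonexpansive, and that $\|y_i-\nabla\psi_i(\bar s_i)\|^2\le12\zeta$. By induction over the finitely many steps, the iterates and the $\cM_t$ are bounded by a deterministic constant.
\end{proof}

We can now combine the bounds. By the definition of the penalties, $H_\nu(C_\nu x)=\beta^2\sum_b\omega_bH((\tilde Mx)_b)$. There are at most $2LT$ pairs $J\subseteq\nu$. Lemma~\ref{lem:sketch}(iii) therefore shows that the movement term in Theorem~\ref{thm:tree} is at least
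\[
\frac{\beta^2}{32L}(\cQ-2LT)=700\zeta(\cQ-2LT).
\]
Apply Theorem~\ref{thm:tree} with $w=w^*$. We have $q_t^\top(w_t-w^*)=\ell_t(w_t)-\bar\psi(w^*)+\cM_t$, and strong convexity gives $\frac12\|w^*-w_0\|^2\le\Delta$. Together with Lemma~\ref{lem:lag} this yields
\begin{equation}\label{eq:master}
100\Psi(u_T)+100\zeta\cQ+\eta\sum_t\cM_t\le\Psi(w_0)+99\Psi(w^*)+\Delta+\cB+\zeta(900n+1400LT).
\end{equation}
Let $\iota=\frac12nk\mu\log(200\kappa)$. Lemma~\ref{lem:smooth} gives $F(w)\le\Psi(w)\le F(w)+\frac1{200}\|w-w_0\|^2+\iota$, and so
\[
\Psi(w_0)+99\Psi(w^*)\le100F(w^*)+2\Delta+100\iota .
\]
The choice of $\mu$ ensures $100\iota+99n\mu+\zeta(900n+1400LT)\le\Delta$. Taking expectations in \eqref{eq:master} and applying Lemma~\ref{lem:bias}, we obtain
\begin{equation}\label{eq:final}
\E\big[F(u_T)-F(w^*)\big]+\zeta\,\E\,\cQ\le\Delta/25 .
\end{equation}
By Markov's inequality the ideal run achieves sub-optimality $\Delta/2$ with probability at least $0.92$. Moreover, $\E\,\cQ=\tO(n+\sqrt\kappa)$.

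\paragraph{Proving the runtime bound:}
We first implement the searches. When $M_\nu$ is created, draw a Gaussian Johnson--Lindenstrauss matrix $\Omega$ with $O(\log(nkT))$ rows and one column for each row of $M_\nu$. Build a balanced binary tree over the rows of $M_\nu$. At a vertex with row set $D$, store the product of the columns of $\Omega$ in $D$ with the rows of $M_\nu$ in $D$. Computed bottom-up, this takes time $\tO(d|B_\nu|)$.

For $x=x_{\nu,J}$, the stored matrix gives an estimate of $\|x_D\|^2$ in time $\tO(d)$. Start at the root, descend from every vertex whose estimate is at least $1/2$, and compute the coordinates exactly at the leaves reached. Suppose all estimates are correct within a factor of $2$. Then every coordinate of absolute value at least $1$ is found. Also, we descend only from vertices with $Q(x_D)\ge1/4$, and there are at most $4Q(x)$ of these at each depth. The search thus costs $\tO(d(1+Q(x)))$. The ideal run does not depend on the matrices $\Omega$. By a union bound over its at most $2LT$ searches and all vertices, all these estimates are correct with probability $0.99$.

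A refresh, including the update of $q_t$, costs $\tO(d)$. By Lemma~\ref{lem:valid}, $\sum_\nu|B_\nu|\le2L(n+\cQ)$. Since $m_\nu\le K\min\{k|B_\nu|,d\}$, Theorem~\ref{thm:tree} bounds the cost of Tree by $\tO(d(T+n+\cQ))$. The sketches and searches fit in the same bound. The expected cost of the ideal run is therefore $\tO(d(n+\sqrt\kappa))$, and with probability $0.95$ the cost is at most $20$ times this bound.

The real run can be coupled with the ideal run until the first failure. The sketches fail with total probability at most $0.02$. The products and the searches each fail with total probability at most $0.01$. So do the refreshes, if we use Lemma~\ref{lem:smooth} with $\delta=1/(100n(T+1))$. The real run therefore succeeds within the time bound with probability at least $0.92-0.05-0.05>3/4$.

For the total runtime, perform $Z$ phases, starting from $\Delta=\Delta_0/\lambda$. In each phase run Halve $O(\log(2Z/\delta))$ times, stop each run at the time bound, and keep the point with the smallest value of $F$. Each phase then fails with probability at most $\delta/Z$. \qed

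\section{Applications}

Let the instances be vectors $x_i$ with $\|x_i\|\le R$. In this section $\tO$ also hides logarithms of the accuracy, the initial gap and the failure probability. The reductions to \eqref{eq:P} are those of \cite{SZ}.

\paragraph{Ridge and logistic regression.}
Here $g(w)=\frac12\|w\|^2$, with $\gamma=1$ for the squared loss and $\gamma=4$ for the logistic loss. Theorem~\ref{thm:main} gives the runtime $\tO(d(n+R/\sqrt\lambda))$. This is nearly linear for all $\lambda\ge R^2/n^2$, whereas the bound of \cite{SZ} is nearly linear for $\lambda\ge R^2/n$.

\paragraph{Lasso.}
Suppose that $\frac1{2n}\sum_i(x_i^\top w-y_i)^2+\lambda_1\|w\|_1$ has a minimizer of Euclidean norm at most $B$. Add $\frac\lambda2\|w\|^2$ with $\lambda=\epsilon/B^2$. An $(\epsilon/2)$-accurate solution of the new problem is $\epsilon$-accurate for the original one. The regularizer is separable, with $g_j^*(v)=\frac12\max\{0,|v|-\lambda_1/\lambda\}^2$. Corollary~\ref{cor:sep} gives the runtime $\tO(nd+\min\{n,d\}RB/\sqrt\epsilon)$.

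\paragraph{Linear SVM.}
Replace the hinge loss by $\max_{b\in[0,1]}\{b(1-a)-\frac\epsilon2b^2\}$. This function of $a$ is $(1/\epsilon)$-smooth and lies below the hinge loss by at most $\epsilon/2$. Its conjugate is a quadratic on an interval. Corollary~\ref{cor:sep} gives the runtime $\tO(nd+\min\{n,d\}R/\sqrt{\lambda\epsilon})$. For $R=1$ and $\lambda=1/n$ this is nearly linear for every $\epsilon\ge1/n$, while the bound of \cite{SZ} is $\tO(nd/\sqrt\epsilon)$.

\section{Discussion and Open Problems}

The runtime asked for in \cite{SZ} is achievable once an inner product can be estimated to precision $1/r$ at cost $r$. The result is asymptotic: the constants and logarithmic factors are large, and it assumes QRAM. Two questions remain.

\begin{openProblem}
Can \eqref{eq:goal} be achieved classically? Classical estimation to precision $1/r$ costs $\tO(\min\{r^2,d\})$, and our analysis then loses a factor of $\sqrt d$ in the second term.
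\end{openProblem}

\begin{openProblem}
Does Theorem~\ref{thm:main} hold with linear dependence on $k$, or for regularizers that are strongly convex in a non-Euclidean norm?
\end{openProblem}

\appendix

\section{Proof of Theorem~\ref{thm:tree}}

Let $v_t=q_t+\xi_t+S^tz_t+b^t$. For a node $I$ of height $j$, let $E_I=o_I-S^Iz_I-b^I$ be the error that it inherits, and define
\begin{gather*}
G_I=\sum_{t\in I}(v_t+E_I),\qquad Y_I=\frac1{\eta|I|}\,\Pj_I\sum_{t\in I}(z_t-z_I),\\
R_I=\sum_{t\in I}\ip{v_t+E_I}{z_t-z_I},\qquad\Phi_I=R_I+\frac{\eta_j}2\|G_I\|^2 .
\end{gather*}
At the root $E_I=0$. We bound $\Phi_I$ from the leaves upward.

\paragraph{Leaves.}
For $I=\{t\}$, the definition of $\xi_t$ gives $G_I=-\frac12Y_I+(q_t-q_{t-1})+\eta S^tY_I$. We have $\eta_0=2\eta$ and $\eta\|S^t\|\le1/4$, so
\begin{equation}\label{eq:leaf}
\Phi_I=\eta\|G_I+\tfrac12Y_I\|^2-\frac\eta4\|Y_I\|^2\le2\eta\|q_t-q_{t-1}\|^2-\frac\eta8\|Y_I\|^2 .
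\end{equation}

\paragraph{Internal nodes.}
Let $I$ have height $j\ge1$, and use the subscripts $1,2$ for $I_1,I_2$. Let $e'_I$ be the error of the first estimate in step 3, and let $e_I$ be $|I_2|$ times the error of the second. From the procedure,
\[
E_1=E_I,\qquad E_2=E_I+e_I/|I_2|,\qquad\hat G_I=\Pj_IG_1+e'_I,\qquad G_I=G_1+G_2-e_I .
\]
By \eqref{eq:est}, $\|e'_I\|\le\frac\alpha2\|Y_1\|$ and $\|e_I\|\le\alpha\|\hat G_I\|$. Both errors lie in the range of $\Pj_I$. Since $z_{I_2}=z_I-\eta_j\hat G_I$,
\[
R_I=R_1+R_2-\eta_j\ip{G_2}{\hat G_I}-\ip{e_I}{\eta Y_2-\eta_j\hat G_I}.
\]
A node that meets both $I_1$ and $I_2$ contains $I$, so $\ip{G_2}{\Pj_IG_1}=\ip{G_2}{G_1}$. This term cancels the cross term of $\|G_I\|^2$. As $\eta_{j-1}-\eta_j=\eta/L$, we get
\begin{multline*}
\Phi_I=\Phi_1+\Phi_2-\frac\eta{2L}\big(\|G_1\|^2+\|G_2\|^2\big)\\
-\eta_j\ip{G_2}{e'_I}-\ip{e_I}{\eta Y_2-\eta_j\hat G_I}-\eta_j\ip{e_I}{G_1+G_2}+\frac{\eta_j}2\|e_I\|^2 .
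\end{multline*}
Put $W_I^2=\|G_1\|^2+\|G_2\|^2+\|Y_1\|^2+\|Y_2\|^2$. Then $\|\hat G_I\|\le\frac32W_I$ and $\|e_I\|\le\frac32\alpha W_I$. The last four terms total at most $(1+6+6+\frac94)\eta\alpha W_I^2$, so
\begin{equation}\label{eq:node}
\Phi_I\le\Phi_1+\Phi_2-\frac\eta{2L}\big(\|G_1\|^2+\|G_2\|^2\big)+16\eta\alpha W_I^2 .
\end{equation}

\paragraph{Summing over the tree.}
Let $\cG$ be the sum of $\|G_I\|^2$ over all nodes except the root. Let $\cY$ and $\cY_0$ be the sums of $\|Y_I\|^2$ over all nodes and over the leaves. For an internal node, $2Y_I=\Pj_IY_1+\Pj_IY_2-(\eta_j/\eta)\hat G_I$. By Cauchy--Schwarz,
\[
\|Y_I\|^2\le\tfrac14\big((1+\alpha)\|Y_1\|+\|Y_2\|+2\|G_1\|\big)^2\le\tfrac45\big(\|Y_1\|^2+\|Y_2\|^2+4\|G_1\|^2\big).
\]
Summing gives $\cY\le5\cY_0+16\cG$, and hence $\sum_IW_I^2\le17(\cY_0+\cG)$. Now add \eqref{eq:leaf} and \eqref{eq:node} over all nodes. Since $272\alpha\le\frac1{16L}$,
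\begin{equation}\label{eq:root}
\Phi_{\rm root}\le2\eta\sum_t\|q_t-q_{t-1}\|^2-\frac\eta{16L}(\cY_0+\cG).
\end{equation}

Let $V_J=\sum_{t\in J}v_t$. Then $V_J=G_J-\sum_{I:J\subseteq I_2}\frac{|J|}{|I_2|}e_I$. The coefficients $|J|/|I_2|$ sum to at most $2$ for fixed $J$, and to at most $L$ for fixed $I$. Therefore
\[
\sum_J\|V_J-G_J\|^2\le2L\sum_I\|e_I\|^2\le\cY_0+\cG,\qquad\text{so}\qquad\sum_{J\ne\rm root}\|V_J\|^2\le4(\cY_0+\cG).
\]
Let $z=(w,0)$ and $z_0=(w_0,0)$. Since $\eta_{L-1}\ge\eta$,
\[
\sum_t\ip{v_t}{z_t-z}=R_{\rm root}+\ip{G_{\rm root}}{z_0-z}\le\Phi_{\rm root}+\frac1{2\eta}\|w-w_0\|^2 .
\]
Combining this with \eqref{eq:root},
\begin{equation}\label{eq:regret}
\eta\sum_t\ip{v_t}{z_t-z}+\frac{\eta^2}{64L}\sum_{J\ne\rm root}\|V_J\|^2\le\frac12\|w-w_0\|^2+2\eta^2\sum_t\|q_t-q_{t-1}\|^2 .
\end{equation}

\paragraph{The penalties.}
Let $\pi_{\nu,t}$, $\xi_{\nu,t}$ and $V_{\nu,J}$ be the $\pi_\nu$-parts of $z_t$, $\xi_t$ and $V_J$. For $t\in\nu$ the vector $\xi_{\nu,t}$ is normal to $\cK_\nu$ at $\pi_{\nu,t}$, so $\xi_{\nu,t}^\top\pi_{\nu,t}=\|\xi_{\nu,t}\|_\nu$. Also $\ip{S_\nu z_t+b_\nu}{z_t-z}=\pi_{\nu,t}^\top C_\nu(c_\nu-w)$. Thus
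\[
\ip{v_t}{z_t-z}\ge q_t^\top(w_t-w)+g(w_t)-g(w)+\sum_{\nu\ni t}\big(\|\xi_{\nu,t}\|_\nu-\|C_\nu(w-c_\nu)\|_\nu\big).
\]
For $J\subseteq\nu$ we have $C_\nu\sum_{t\in J}(w_t-c_\nu)=\sum_{t\in J}\xi_{\nu,t}-V_{\nu,J}$. Take $x'=\eta\sum_{t\in J}\xi_{\nu,t}$ in the definition of $H_\nu$. The penalty of the root is empty, so
\[
\sum_\nu\sum_{J\subseteq\nu}H_\nu\Big(\eta C_\nu\sum_{t\in J}(w_t-c_\nu)\Big)\le L\eta\sum_t\sum_{\nu\ni t}\|\xi_{\nu,t}\|_\nu+\frac{\eta^2}2\sum_{J\ne\rm root}\|V_J\|^2 .
\]
Divide the last inequality by $32L$ and substitute both into \eqref{eq:regret}. This proves the stated bound.

\paragraph{Runtime.}
To compute $\Est_I$, apply Lemma~\ref{lem:ae} with $r=|I|/\alpha$ to $C_\nu$ and $C_\nu^\top$ for each of the at most $L$ nodes $\nu\supseteq I$. The total error is at most $\|x\|/(4\eta r)$, which gives \eqref{eq:est}. The cost is $(d+m)|I|$ up to logarithmic factors, and $\sum_I|I|=LT$.

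Each call returns the sums over its node that the parent needs in step 3. These have dimension at most $d+Lm$. In particular,
\[
\Pj_I\sum_{t\in I_1}(S^t-S^I)z_t=\sum_{\nu\subseteq I_1}C_\nu^\top\sum_{t\in\nu}\pi_{\nu,t}.
\]
So each $C_\nu$ is used in two exact products, one at the start of $\nu$ and one at its end. These and the preprocessing cost $O(dm_\nu)$. A leaf needs one proximal map of $g$ and projections onto at most $L$ boxes. \qed

\section{Proofs of the Smoothing and Sketching Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $\tilde f(s)=f(s)+\frac\theta2\|s-s_0\|^2$ and $V_s(y)=\tilde f(s)+\tilde f^*(y)-s^\top y$. The function $V_s$ is $\frac12$-strongly convex and $\frac1\theta$-smooth. Its minimum is $0$, attained at $y_s=\nabla\tilde f(s)$. Hence
\begin{equation}\label{eq:sandwich}
\tfrac14\|y-y_s\|^2\le V_s(y)\le\tfrac1{2\theta}\|y-y_s\|^2 .
\end{equation}
Define
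\[
\psi(s)=\mu\log\Big((2\pi\mu\theta)^{-k/2}\int e^{(s^\top y-\tilde f^*(y))/\mu}\,dy\Big).
\]
By \eqref{eq:sandwich}, $0\le\psi-\tilde f\le\frac12k\mu\log(2/\theta)$. Let $Y$ have the log-concave density proportional to $e^{-V_s/\mu}$, and let $\Sigma_s$ be its covariance. Then $\nabla\psi(s)=\E Y$ and $\nabla^2\psi(s)=\Sigma_s/\mu$. By the Brascamp--Lieb inequality \cite{BL}, a density $e^{-U}$ with $c$-strongly convex $U$ has covariance at most $I/c$. So $\Sigma_s\preceq2\mu I$, and $\psi$ is convex and $2$-smooth.

Every centered log-concave real random variable $X$ satisfies $\E X^3\le2(\E X^2)^{3/2}$ \cite[Lemma 2]{BE}. Put $h=s-\bar s$ and $\varphi(\tau)=\psi(\bar s+\tau h)/\mu$. The derivatives $\varphi''$ and $\varphi'''$ are the second and third central moments of $h^\top Y/\mu$, so $(\varphi'')^{-1/2}$ is $1$-Lipschitz. Write $\Sigma=\Sigma_{\bar s}$ and $r=\sqrt{\varphi''(0)}=\sqrt{h^\top\Sigma h}/\mu$. Integrating twice,
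\begin{equation}\label{eq:sc}
r-\log(1+r)\le\frac{\psi(s)-\psi(\bar s)-\nabla\psi(\bar s)^\top h}\mu\le-r-\log(1-r),
\end{equation}
where the upper bound requires $r<1$ and is at most $r^2$ for $r\le\frac12$.

Suppose we have computed $y$ and $\hat\Sigma$ with
\begin{equation}\label{eq:moments}
\|\Sigma^{-1/2}(y-\nabla\psi(\bar s))\|\le\sigma,\qquad\Sigma\preceq\hat\Sigma\preceq4\Sigma .
\end{equation}
Let $\ell(s)=\psi(\bar s)+y^\top(s-\bar s)-\zeta$, and choose $N$ with $N^\top N=k\hat\Sigma/(\sigma\mu)^2$. Then (c) holds, and
\[
|(y-\nabla\psi(\bar s))^\top h|\le\sigma\mu r,\qquad r/\sigma\le\|Nh\|_\infty,\qquad\|Nh\|_1\le2kr/\sigma .
\]
By \eqref{eq:sc}, $\psi(s)-\ell(s)\ge\zeta+\mu((1-\sigma)r-\log(1+r))$. The coefficient of $\mu$ has minimum $\sigma+\log(1-\sigma)\ge-\sigma^2$, so $\ell\le\psi$. It is also at least $r/4-1$, which gives (b). If $\|Nh\|_\infty\le1$ then $r\le\sigma$, and the upper bound in \eqref{eq:sc} gives (a).

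It remains to achieve \eqref{eq:moments}. Let $k=1$ and write $V=V_{\bar s}$. The maximizer defining $\tilde f^*(y)$ lies within $|y-y_{\bar s}|/\theta$ of $\bar s$. So bisection on $\tilde f'$ evaluates $V(y)/\mu$ to any additive precision in logarithmically many steps. Try $\varrho=2^j\sqrt{\theta\mu}$ for $j=0,1,\dots$, evaluate $V(y_{\bar s}\pm\varrho)$ to within $\mu$, and stop when both computed values exceed $2\mu$. By \eqref{eq:sandwich} this happens at some $j$ with $1\le j=O(\log(2/\theta))$.

Consider $p(x)=e^{-V(y_{\bar s}+\varrho x)/\mu}$. By convexity of $V$, it is unimodal, at most $\min\{1,e^{1-|x|}\}$, and at least $e^{-3}$ on an interval of length $1/2$. Hence its integral and the variance of the corresponding density are $\Theta(1)$, and $p$, $xp$ and $x^2p$ have total variation $O(1)$. Take Riemann sums of mesh $c\sigma$ over $|x|\le O(\log\frac1{c\sigma})$, with $p$ evaluated to relative precision $c\sigma$. They give the three integrals to within $O(c\sigma)$. For a small absolute constant $c$, the resulting mean and twice the resulting variance satisfy \eqref{eq:moments}.

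For $k>1$, one proximal map of $f$ evaluates $V_{\bar s}$ exactly. A log-concave density $e^{-V/\mu}$ that can be evaluated, and that satisfies \eqref{eq:sandwich} with a known center, can be sampled to within total variation $\delta'$ in time $\mathrm{poly}(k,\log\frac2{\theta\delta'})$, by the rounding and sampling algorithms of \cite{LV}. Log-concave variables have exponential tails. So the empirical mean and twice the empirical covariance of $\mathrm{poly}(k,1/\sigma,\log(2/\delta))$ independent samples satisfy \eqref{eq:moments} with probability $1-\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
The notation in this proof is local. Let $U\subseteq\R^m$ be the range of $M$, let $S(v)=\{i:|v_i|\ge1\}$, and set
\[
\chi=\lceil\log_2(8\bar m/\delta)\rceil,\qquad s=12288\chi^2,\qquad r_0=4d\chi,\qquad m_0=256\cdot17r_0 .
\]
A \emph{hashing matrix} $\Pi$ has $s$ groups of $m_0$ rows. In each group, each column has one nonzero entry, with a uniform position and a uniform sign $\pm1$. All these choices are independent.

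For $0\le j<\chi$, let $D_j$ contain each row index of $M$ independently with probability $2^{-j}$. Apply an independent hashing matrix $\Pi_j$ to the rows of $M$ in $D_j$, and give the resulting rows weight $2^j$. Stack them, omitting zero rows, to form $\tilde M$. For $v=Mx$, the sum in (iii) equals
\[
\cH(v)=\sum_j2^j\sum_bH\big((\Pi_jv_{D_j})_b\big).
\]
There are at most $\chi s\min\{m,m_0\}$ rows. The left sides of (i) and (ii) have expectations at most $\chi s\|M\|_F^2$ and $\chi s\|Mx\|_1$. We redraw until the former is at most $2\chi s\|M\|_F^2$. This at most doubles probabilities and expectations. It remains to show that a single draw violates (iii) with probability at most $\delta/2$.

\emph{Step 1: few large coordinates.}
Fix a subspace $U'$ of dimension at most $d$, in a space of dimension at most $m$. We claim that with probability $1-3e^{-2\chi}$ over $\Pi$, every $v\in U'$ with $|S(v)|\le17r_0$ satisfies
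\begin{equation}\label{eq:few}
|S(v)|\le\frac{32}s\sum_bH((\Pi v)_b)+\frac{128\chi}sQ(v).
\end{equation}

Let $S$ be a set of $r$ columns, $1\le r\le17r_0$, and expose their $sr$ entries one at a time. Each lands in an occupied row with probability at most $1/256$. So $S$ occupies fewer than $3sr/4$ rows with probability at most $2^{sr}256^{-sr/4}=2^{-sr}$. By a union bound, with probability $1-e^{-2\chi}$ this happens for no $S$. Hall's theorem then lets us give each $i\in S$ a set of $3s/4$ of its rows, with the sets disjoint. Fix such a choice as a function of the columns in $S$.

For $y\in\{\pm1\}^S$, put $\pi_b=y_i\Pi_{bi}$ if row $b$ is given to $i$, and $\pi_b=0$ on all other rows. If no choice exists, put $\pi=0$. We have $\|\pi\|_\infty\le1$ and $\|\pi\|^2\le sr$. When the choice exists, $y_i(\Pi^\top\pi)_i\ge s/2$ for all $i\in S$.

Let $\xi$ be the restriction of $\Pi^\top\pi$ to the complement $S^c$, and let $P$ be the orthogonal projection onto $\{v_{S^c}:v\in U'\}$. Condition on the columns in $S$. The coordinates of $\xi$ are then independent, and $\xi_i$ is a sum of $n_i\le s$ independent signs, where $\E n_i\le sr/m_0$. Let $D=\mathrm{diag}(n_i)$ and let $\gamma$ be a standard Gaussian vector. Averaging over the signs,
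\[
\E\,e^{\|P\xi\|^2/(4s)}=\E\,e^{\gamma^\top P\xi/\sqrt{2s}}\le\E_\gamma\,e^{\gamma^\top PDP\gamma/(4s)}=\det\Big(I-\frac{PDP}{2s}\Big)^{-1/2}\le\prod_ie^{P_{ii}n_i/(2s)}.
\]
The last step uses $(1-x)^{-1/2}\le e^x$ on $[0,\frac12]$. Now average over the $n_i$, using $e^x\le1+2x$ on the same interval. The result is at most $e^{dr/m_0}\le e^r$. There are at most $(2m)^r$ pairs $(S,y)$ of size $r$. By Markov's inequality and a union bound, with probability $1-2e^{-2\chi}$ we have $\|P\xi\|^2\le16s\chi r$ for all pairs.

Given $v$ with $S(v)\ne\emptyset$, take $S=S(v)$ and let $y$ be the signs of $v_S$. As $\|v_{S^c}\|^2\le Q(v)$,
\[
\pi^\top\Pi v\ge\frac{sr}2-4\sqrt{s\chi r}\,\|v_{S^c}\|\ge\frac{sr}4-16\chi Q(v).
\]
Finally, $\sum_bH((\Pi v)_b)\ge\frac14\pi^\top\Pi v-\frac1{32}\|\pi\|^2\ge\frac{sr}{32}-4\chi Q(v)$, which is \eqref{eq:few}. We apply the claim, conditionally on $D_j$, to each $\Pi_j$ and the subspace $\{v_{D_j}:v\in U\}$.

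\emph{Step 2: many large coordinates.}
On $U$, the set $S(v)$ is constant on each face of an arrangement of at most $2m$ hyperplanes. So it takes at most $(4m+1)^d\le2^{\chi d}$ values. For a binomial variable $X$, the Chernoff bound shows that each of the events $X\ge2\E X+r_0$ and $X\le\frac12\E X-r_0$ has probability at most $e^{-r_0}$. Hence, with probability $1-2\chi e^{-3\chi}$, for all $j$ and all $v\in U$,
\[
2^{-j-1}|S(v)|-r_0\le|S(v)\cap D_j|\le2^{1-j}|S(v)|+r_0 .
\]
Since $Q(v)=\int_0^1|S(v/\sqrt\tau)|\,d\tau$, this also gives $Q(v_{D_j})\le2^{1-j}Q(v)+r_0$.

Let $r=|S(v)|$, and note that $r\le Q(v)$. If $r\le8r_0$, use \eqref{eq:few} with $j=0$. Otherwise choose $j$ with $4r_0<2^{-j}r\le8r_0$. Then $2^{-j}r/4\le|S(v)\cap D_j|\le17r_0$ and $Q(v_{D_j})\le3\cdot2^{-j}Q(v)$, and we use \eqref{eq:few} for $v_{D_j}$. In both cases,
\begin{equation}\label{eq:many}
|S(v)|\le\frac{128}s\cH(v)+\frac{1536\chi}sQ(v)\qquad\text{for all }v\in U.
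\end{equation}

\emph{Step 3: all scales.}
Grouping coordinates by magnitude gives
\[
Q(v)\le m4^{-\chi}+4\sum_{l=1}^\chi4^{-l}|S(2^lv)| .
\]
For $c\ge1$ we have $\cH(cv)\le c^2\cH(v)$ and $Q(cv)\le c^2Q(v)$. So \eqref{eq:many} yields
\[
Q(v)\le\frac12+\frac{512\chi}s\cH(v)+\frac{6144\chi^2}sQ(v)\le\frac12+\frac12\cH(v)+\frac12Q(v),
\]
which is (iii). The total failure probability is at most $3\chi e^{-2\chi}+2\chi e^{-3\chi}\le2^{-\chi}\le\delta/2$.
\end{proof}

\end{document}
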